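# The Price of Cyclic Access in Aggregated Gradient Langevin Dynamics, and How to Avoid It

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the worst-case mixture time of Aggregated Gradient Langevin Dynamics (AGLD), the sampling framework of Zhang et al. (2019). Consider a smooth, $\mu$-strongly convex potential on $\mathbb R^d$ with condition number $\kappa$. Let $D$ bound the age of the stored gradients, and put $R=\sqrt{d/\mu}/\epsilon$ for 2-Wasserstein accuracy $\epsilon$. We replace the known unified bound $\tilde O(\epsilon^{-2})$ by $\tilde O(D\kappa R+D\kappa^{4/3}R^{2/3})$, and we prove that cyclic access attains both terms. We then remove $D$ from the leading term. With periodic snapshots, the mixture time is $\tilde O(\kappa R)$ plus terms of lower order in $1/\epsilon$ under random access, under random reshuffle, and under a sequential rule that makes one random jump per pass. This matches the best known bound for Langevin Monte Carlo with exact gradients. No Lipschitz Hessian is assumed.

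## 1 Introduction

We study the problem of drawing samples from a density

$$p^*(x)\propto e^{-f(x)},\qquad f=\sum_{i=1}^N f_i,\qquad x\in\mathbb R^d,$$

such as a Bayesian posterior with one term per observation. Langevin Monte Carlo (LMC) evaluates all $N$ component gradients at each step. Stochastic Gradient Langevin Dynamics (SGLD) uses a small batch and pays for it with extra variance (Welling and Teh 2011). SVRG-LD and SAGA-LD reduce that variance with stored gradients, called snapshots (Dubey et al. 2016).

Zhang et al. (2019) placed these methods in one framework, AGLD, which also allows cyclic and reshuffled passes over the data. Their main theorem gives mixture time $\tilde O(\epsilon^{-2})$ for smooth, strongly convex $f$ whenever no snapshot is more than $D$ iterations old. Two questions remain.

- First, what is the true worst case? For AGLD, the rate $\epsilon^{-1}$ was known only for random access with a Lipschitz Hessian. Pedrotti and Whalley (2026) recently obtained it for LMC without that assumption. Their proof uses the contraction of the exact gradient step, which a biased AGLD step need not have.
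- Second, must the leading term grow with $D$? If it does so linearly, then with $D$ equal to one data pass AGLD saves no gradient evaluations over LMC.

**Contributions** We answer both questions.

- We prove the bound $\tilde O(D\kappa R+D\kappa^{4/3}R^{2/3})$ for every strategy that is independent of the injected noise (Theorem 1). We prove a matching lower bound for cyclic access (Theorem 2). The second term comes from a systematic drift that the order of the components can create.
- For a class of *balanced* strategies, the leading term drops to $\kappa R$ (Theorem 3). The class includes SVRG-LD with random reshuffle, and with cyclic passes that start at a random position.
- For random access we improve the known bounds for SVRG-LD and TMU-RA and remove their Hessian assumption (Theorem 4).
- For nonconvex $f$ we improve the unified rate from $\epsilon^{-4}$ to $\epsilon^{-1}$ (Theorem 5).

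**Notation.** We write $[N]=\{1,\dots,N\}$, $|x|$ for the Euclidean norm, and $\|V\|=(\mathbb E|V|^2)^{1/2}$ for a random vector $V$. For matrices, $\mathbf I$ is the identity, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $A:A'=\mathrm{tr}(A^\top A')$. The constants in $\lesssim$ and $O(\cdot)$, and those called $c$ and $C$, are universal. The symbol $\tilde O$ also hides logarithms.

## 2 Preliminaries

### 2.1 Wasserstein Distance and Mixture Time

The distance $W_2(\rho,\nu)$ is the infimum of $\|X-Y\|$ over couplings of $X\sim\rho$ and $Y\sim\nu$. Let $p^{(k)}$ be the law of the $k$-th iterate, and assume $W_0=W_2(p^{(0)},p^*)<\infty$. Following Zhang et al., we call $K$ an *$\epsilon$-mixture time* if $W_2(p^{(k)},p^*)\le\epsilon$ for all $k\ge K$. We also use

$$H(\rho)=\mathrm{KL}(\rho\,\|\,p^*),\qquad I(\rho)=\int|\nabla\log(\rho/p^*)|^2\,d\rho .$$

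### 2.2 Langevin Dynamics

The diffusion

$$dY_t=-\nabla f(Y_t)\,dt+\sqrt2\,dB_t \tag{1}$$

is reversible with respect to $p^*$. We denote its semigroup by $P_t$ and its generator by $\mathcal L=\Delta-\langle\nabla f,\nabla\rangle$. LMC is the Euler scheme for (1).

## 3 Aggregated Gradient Langevin Dynamics

With stepsize $\eta$ and independent standard Gaussian vectors $\xi^{(k)}$, AGLD iterates

$$x^{(k+1)}=x^{(k)}-\eta g^{(k)}+\sqrt{2\eta}\,\xi^{(k)},\qquad g^{(k)}=\frac Nn\sum_{i\in S_k}\big(\nabla f_i(x^{(k)})-\alpha_i^{(k)}\big)+\sum_{i=1}^N\alpha_i^{(k)} .$$

The batch $S_k$ has $n$ indices, counted with multiplicity. The snapshot $\alpha_i^{(k)}$ is $\nabla f_i$ evaluated at iterate $k-a_i^{(k)}$, and we call $a_i^{(k)}\in\{0,\dots,k\}$ its *age*. The sequence $\omega$ of all batches and ages is the *schedule*.

### 3.1 The Data-Accessing Step

For the rules that work in passes, we assume that $n$ divides $N$.

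- **RA** (random access): the indices are independent and uniform on $[N]$.
- **RR** (random reshuffle): each pass follows a fresh uniform permutation.
- **CA** (cyclic access): each pass reads the same $N/n$ batches in the same order.
- **RC** (rotated cyclic access): each pass starts at a fresh uniformly chosen batch and then proceeds cyclically.

The first three rules are those of Zhang et al. We add RC, which reads the data sequentially apart from one random jump per pass.

### 3.2 The Snapshot-Updating Step

Fix $D\ge1$ and call the iterations $mD,\dots,mD+D-1$ an *epoch*. Zhang et al. consider three rules.

- **PTU** refreshes every snapshot at the first iterate of each epoch.
- **PPU** refreshes the snapshots in $S_k$ after iteration $k$.
- **TMU** does both.

**Requirement 1.** All ages are at most $D$.

**Requirement 2.** The schedule is independent of $(x^{(0)},\xi^{(0)},\xi^{(1)},\dots)$.

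Requirement 1 is the hypothesis of the original main theorem. Requirement 2 holds for all the rules above, and Remark 2 shows that it cannot be dropped. Some results use one more property.

**Requirement 3 (Balance).** The parts of the schedule in different epochs are independent. Each $S_k$ is independent of $(a_i^{(k)})_{i\in[N]}$ and contains every index $n/N$ times in expectation.

### 3.3 Derived Algorithms

An algorithm is named by its two rules, so that PTU-RA is SVRG-LD. All PTU and TMU methods satisfy Requirement 1. So do PPU-CA, PPU-RR and PPU-RC, with $D=2N/n$. The ages in PPU-RA (SAGA-LD) are unbounded, so we cover it only if snapshots are also refreshed on reaching age $D$.

PTU-RA and TMU-RA are balanced. PTU-RR and PTU-RC are balanced when $D$ is a multiple of $N/n$.

## 4 Theoretical Analysis

All proofs are in the Appendix. Throughout,

$$\tau=(D+1)\eta,\qquad \kappa=M/\mu,\qquad R=\sqrt{d/\mu}\,/\epsilon\ge1 .$$

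### 4.1 Analysis for AGLD with strongly convex $f(x)$

**Assumption 1 (Smoothness).** Each $f_i$ is $C^2$, and $\nabla f_i$ is $(M/N)$-Lipschitz.

**Assumption 2 (Strong Convexity).** The sum $f$ is $\mu$-strongly convex.

These are the assumptions of Zhang et al., with smoothness in the Lipschitz form that their proofs use. The components need not be convex.

**Theorem 1.** *Under Assumptions 1–2 and Requirements 1–2, if $M\tau\le1/20$, then for all $k$*

$$W_2(p^{(k)},p^*)\lesssim\sqrt{1+\kappa M\tau}\,\Big(e^{-\mu\eta k/4}W_0+M\tau\sqrt{d/\mu}\Big).$$

*Choosing $M\tau=c/(R+\kappa^{1/3}R^{2/3})$ gives the $\epsilon$-mixture time*

$$K=O\Big(D\big(\kappa R+\kappa^{4/3}R^{2/3}\big)\log(2+\kappa W_0/\epsilon)\Big).$$

The bias in Theorem 1 is optimal up to a universal constant, even for a Gaussian target.

**Theorem 2.** *Let $D\ge3$, $N=nD$ and $\kappa\ge24$. Let $\mathcal G$ be the set of families $(f_i)$ that satisfy Assumption 1 and have $f(x)=\mu|x|^2/2$. Run PTU-CA from $x^{(0)}=\mu^{-1/2}(1,\dots,1)$, and put $b(\eta)=\sup_{\mathcal G}\limsup_kW_2(p^{(k)},p^*)$. Then*

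$$b(\eta)\gtrsim\begin{cases}\sqrt{1+\kappa M\tau}\;M\tau\sqrt{d/\mu},&M\tau\le1,\\ \sqrt{d/\mu},&M\tau>1.\end{cases}$$

*If $R$ exceeds a universal constant and some stepsize gives $\epsilon$-mixture time $K$ on all of $\mathcal G$, then*

$$K\gtrsim D\big(\kappa R+\kappa^{4/3}R^{2/3}\big)\log R .$$

**Remark 1.** The term $D\kappa R$ is forced by quadratic components. The other term dominates when $\kappa>R$. It is forced by oscillating components, tuned to the stepsize, which form a travelling wave when read cyclically. The wave pushes the iterates in one direction. In physics this effect is called stochastic Stokes' drift (Jansons and Lythe 1998).

**Remark 2.** Without Requirement 2, the bias can be of order $\sqrt\eta$. Take $d=n=1$, $N=2$, $f_1=x^2/2$, $f_2=0$, and both ages equal to $1$ for $k\ge1$. Select index $1$ exactly when $x^{(k)}\ge x^{(k-1)}$. Then $g^{(k)}=x^{(k)}+|x^{(k)}-x^{(k-1)}|$, and the last term has mean at least $\sqrt{2\eta}\,\mathbb E|\xi^{(0)}|\ge\sqrt\eta$. For $\eta\le1$ it follows that $\limsup_k\mathbb Ex^{(k)}\le-\sqrt\eta$, although $p^*$ is centered.

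### 4.2 Improved results for balanced strategies

**Theorem 3.** *If Requirement 3 is added to the hypotheses of Theorem 1, then for all $k$*

$$W_2(p^{(k)},p^*)\lesssim\sqrt{\kappa+d}\;e^{-\mu\eta k/4}W_0+\sqrt{d/\mu}\,\Big(M\eta+\sqrt\kappa\,(M\tau)^{3/2}+\sqrt d\,(M\tau)^2\Big).$$

*A suitable stepsize therefore gives*

$$K=\tilde O\big(\kappa R+D\kappa^{4/3}R^{2/3}+D\kappa d^{1/4}R^{1/2}\big).$$

**Remark 3.** The leading term $\kappa R$ is the bound of Pedrotti and Whalley (2026) for LMC. With $n=1$ and $D=N$, PTU-RR and PTU-RC reach it with $O(1)$ component gradients per iteration on average. By Theorem 2, for small enough $\epsilon$ their worst-case cost is lower than that of PTU-CA by a factor of order $N$.

Under RA the lower-order terms improve further, and $M\tau$ may be large.

**Theorem 4.** *Suppose that Assumptions 1–2 and Requirements 1–2 hold, that the batches follow RA, and that the ages at iteration $k$ are determined by $S_0,\dots,S_{k-1}$. Put $\theta=M^2\eta\tau/n$. If $M\eta\le1/2$, $\mu\tau\le1$ and $\theta(1+M\tau)\le c$, then for all $k$*

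$$W_2(p^{(k)},p^*)\lesssim e^{-\mu\eta k/16}W_0+M\eta\sqrt{d/\mu}+\mu^{-1/2}\min\{\theta d,\sqrt{\theta d}\}.$$

*For SVRG-LD and TMU-RA with $n=1$ and $D=N$, both the mixture time and the number of component gradients are*

$$\tilde O\big(N+N^{2/3}\kappa+\kappa R+N^{1/2}\kappa d^{1/4}R^{1/2}\big).$$

**Remark 4.** Assuming an $L$-Lipschitz Hessian, Chatterji et al. (2018) bound the bias of SAGA-LD by a multiple of

$$\eta Ld/\mu+\big(\sqrt\kappa+\sqrt N/n\big)M\eta\sqrt{d/\mu},$$

and Zhang et al. give the same bound for TMU-RA. For $D=N/n$, the bias in Theorem 4 is never larger, up to a constant. Its first-order term contains none of $L$, $\sqrt\kappa$ and $\sqrt N$.

### 4.3 Theoretical results for nonconvex $f(x)$

**Assumption 3 (Log-Sobolev Inequality).** For some $\mu\in(0,M]$ and all $\rho$, we have $H(\rho)\le I(\rho)/(2\mu)$.

Assumption 2 implies Assumption 3. The dissipativity condition of Zhang et al., together with smoothness, also implies it for some $\mu>0$ (Raginsky et al. 2017, Proposition 3.2).

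**Theorem 5.** *Under Assumptions 1 and 3 and Requirements 1–2, if $M\tau\le1/20$, then*

$$W_2(p^{(k)},p^*)\lesssim\sqrt\kappa\,\Big(e^{-\mu\eta k/4}W_0+M\tau\sqrt{d/\mu}\Big),$$

*which gives $K=\tilde O(D\kappa^{3/2}R)$. If Requirement 3 also holds, then*

$$W_2(p^{(k)},p^*)\lesssim\sqrt{\kappa d}\;e^{-\mu\eta k/4}W_0+\sqrt{\kappa d/\mu}\,\Big(M\eta+(M\tau)^{3/2}+\sqrt d\,(M\tau)^2\Big).$$

## 5 Related Work

Wasserstein bounds for variance-reduced Langevin methods under RA were proved by Chatterji et al. (2018) and Zou et al. (2018), using a Lipschitz Hessian. Kinoshita and Suzuki (2022) treated SVRG-LD under smoothness and a log-Sobolev inequality, with a rate that amounts to $\epsilon^{-2}$ in $W_2$. Lu et al. (2025) found that variance-reduced noise becomes a second-order effect for a kinetic integrator, under higher smoothness. Kungurtsev et al. (2020) studied delayed gradients, and Shaw and Whalley (2025) studied reshuffled SGLD without snapshots. We know of no earlier improvement of the unified AGLD bound.

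The closest recent works are those of Pedrotti and Whalley (2026) on LMC and Paulin and Whalley (2026a, 2026b) on independent, unbiased stochastic gradients. Our proof of Theorem 4 takes the Poisson corrector from the former and the Gaussian convolution coupling from the latter. It adds the control of the snapshots.

Theorems 1, 3 and 5 need a different argument. We show that stale gradients act on the marginal laws as a small change of the diffusion matrix, up to a drift of higher order. The argument draws on three known ideas: conditioning the drift error on the current point (Mou et al. 2022), controlling time reversal by entropy (Föllmer 1985), and steering an auxiliary diffusion at an entropy cost (Arnaudon et al. 2006; Altschuler and Chewi 2024).

Samplers with rejection steps can reach polylogarithmic dependence on $1/\epsilon$ for finite sums (Lee et al. 2021; Chen et al. 2026). Our results concern the AGLD recursion, and Theorem 2 is not an oracle lower bound.

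## 6 Conclusion and Future Work

We identified the worst-case bias of AGLD up to constants and its worst-case mixture time up to a logarithm. A fixed cyclic order pays the full factor $D$, while one random jump per pass removes that factor from the leading term. Our lower bounds use nonconvex components, so convex components may allow better rates. We also do not claim that the lower-order terms in Theorems 3 and 4 are optimal.

## Appendix

### A. Auxiliary results

In Sections A and B, Assumptions 1 and 3 hold. Choose $\ell\in[0,M]$ with $\nabla^2f\succeq-\ell\mathbf I$, taking $\ell=0$ under Assumption 2. Put $\lambda=\mu+\ell$ and $w(t)=e^{\mu t/2}$. We consider processes

$$dU_t=(-\nabla f(U_t)+u_t)\,dt+\sqrt2\,dB_t, \tag{2}$$

where $u$ is progressively measurable and $\int\|u_t\|^2dt<\infty$ on the interval considered. We use five standard facts.

**(F1)** $W_2^2(\rho,p^*)\le2H(\rho)/\mu$ (Otto and Villani 2000).

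**(F2)** The semigroup $P_t$ is self-adjoint on $L^2(p^*)$, with Dirichlet form $\int\langle\nabla u,\nabla v\rangle dp^*$. Synchronous coupling gives $\mathrm{Lip}(P_t\phi)\le e^{Mt}\mathrm{Lip}(\phi)$ for vector fields $\phi$. The local log-Sobolev inequality (Bakry et al. 2014, Theorem 5.5.2) and the Otto–Villani theorem give

$$W_2^2(\nu,P_t(x,\cdot))\le4te^{2Mt}\,\mathrm{KL}(\nu\,\|\,P_t(x,\cdot)).$$

**(F3)** For (2), the Girsanov bound (Lehec 2013, Proposition 1) and data processing give

$$\mathrm{KL}\big(\mathrm{Law}(U_s,U_t)\,\|\,\mathrm{Law}(U_s)\otimes P_{t-s}\big)\le\tfrac14\int_s^t\|u_v\|^2dv .$$

**(F4)** Suppose a weakly continuous curve of laws with finite second moments solves $\partial_t\rho+\nabla\cdot(\rho v)=0$, and $\int(\|v_t\|_{L^2(\rho_t)}^2+I(\rho_t))\,dt<\infty$. Then $H(\rho_t)$ is absolutely continuous, with derivative $\int\langle v_t,\nabla\log(\rho_t/p^*)\rangle d\rho_t$ almost everywhere (Ambrosio et al. 2008, Sections 10.1.2 and 10.4).

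**(F5)** Suppose a weakly continuous curve of laws solves the Fokker–Planck equation for the generator $a_t:\nabla^2+\langle b_t,\nabla\rangle$, where $a,b$ are Borel, $a\succeq0$ and $\iint(\|a_t\|_F+|b_t|)\,d\rho_tdt<\infty$. Then it is the curve of marginals of a weak solution of $dX=b_t(X)dt+\sqrt{2a_t(X)}\,dB$ (Trevisan 2016, Theorem 2.5).

We also need two elementary estimates. Expanding the square in $I(\rho)$ and integrating by parts gives, as in Chewi et al. (2022),

$$\int|\nabla f|^2d\rho\le I(\rho)+2\int\Delta f\,d\rho\le I(\rho)+2Md. \tag{3}$$

Next, let $Y$ be a stationary solution of (1). Its time reversal on $[0,t]$ solves (1) with another Brownian motion $B'$. Subtracting the two equations gives $\sqrt2(Y_s-Y_0)=B_s-B'_t+B'_{t-s}$ (Lyons and Zheng 1988). With Doob's inequality, this yields for every $t$

$$\|Y_t-Y_0\|\le\sqrt{2td},\qquad\mathbb E\sup_{s\le t}|Y_s-Y_0|^4\lesssim t^2d^2. \tag{4}$$

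**Lemma 1.** *Let $U$ solve (2) on $[s,T]$, with laws $\rho_t$ and $H(\rho_s)<\infty$. Write $H_t=H(\rho_t)$ and $I_t=I(\rho_t)$. Then $\int_s^TI_t\,dt<\infty$, $H_t$ is absolutely continuous, and almost everywhere*

$$|H_t'+I_t|\le\sqrt{I_t}\,\|u_t\|,\qquad(wH)'\le w\big(-\tfrac14I_t+\tfrac12\|u_t\|^2\big). \tag{5}$$

*Proof.* Second moments are bounded on $[s,T]$ by (F1) and Grönwall's lemma. Suppose first that $\int I_t\,dt<\infty$. By Itô's formula, $\rho_t$ solves the continuity equation with velocity $\mathbb E[u_t\mid U_t=\cdot]-\nabla\log(\rho_t/p^*)$. Then (F4) gives the first inequality. The second follows from Young's inequality and $\mu H_t/2\le I_t/4$.

To prove finiteness, let $U^\delta=U+\sqrt\delta\,G$ with an independent standard Gaussian $G$. This process solves (2) with $u^\delta=u+\nabla f(U^\delta)-\nabla f(U)$. Its laws satisfy $I(\rho_t^\delta)^{1/2}\le\sqrt{d/\delta}+\|\nabla f(U^\delta_t)\|$, so the first case applies and gives

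$$\int_s^TI(\rho_t^\delta)\,dt\le2H(\rho_s^\delta)+\int_s^T\|u_t^\delta\|^2dt .$$

The right side stays bounded as $\delta\to0$, because convolution does not increase $\int\rho\log\rho$ and $f$ grows at most quadratically. Lower semicontinuity of $I$ and Fatou's lemma finish the proof. ∎

The next lemma bounds the effect of perturbing the diffusion matrix and the drift.

**Lemma 2.** *Let $(\rho_t)_{s\le t\le T}$ be weakly continuous with bounded second moments. Suppose it solves the Fokker–Planck equation for*

$$(\mathbf I+A_t):\nabla^2+\langle r_t-\nabla f,\nabla\rangle, \tag{6}$$

*where $A_t(x)$ is symmetric, $\|A_t(x)\|_{op}\le1/2$, and $r\in L^2(\rho_tdt)$. Then, with expectations under $\rho_t$,*

$$w(T)W_2^2(\rho_T,p^*)\lesssim\frac\lambda\mu\Big(w(s)W_2^2(\rho_s,p^*)+\int_s^Tw\,\mathbb E\|A_t\|_F^2\,dt\Big)+\frac1\mu\int_s^Tw\,\mathbb E|r_t|^2dt .$$

*Proof.* By (F5), there is a process with marginals $\rho_t$ and

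$$d\hat X=(r_t-\nabla f)(\hat X)\,dt+\sqrt2\,(\mathbf I+A_t(\hat X))^{1/2}d\hat B .$$

Using independent extra randomness, couple $Z_s\sim p^*$ optimally with $\hat X_s$. Then solve

$$dZ=\big(-\nabla f(Z)+2\lambda(\hat X-Z)\big)dt+\sqrt2\,d\hat B .$$

Put $Q_t=\|\hat X_t-Z_t\|^2$ and $F_t=\lambda^{-1}\mathbb E|r_t|^2+2\,\mathbb E\|A_t\|_F^2$. Since $\|(\mathbf I+A)^{1/2}-\mathbf I\|_F\le\|A\|_F$, Itô's formula gives

$$Q'\le(2\ell-4\lambda+\lambda)Q+F\le-\lambda Q+F .$$

As $\mu\le\lambda$, it follows that

$$w(T)Q_T+\frac\lambda2\int_s^TwQ\le w(s)Q_s+\int_s^TwF=:S .$$

Lemma 1, applied to $Z$, gives $w(T)H(\mathrm{Law}\,Z_T)\le2\lambda^2\int wQ\le4\lambda S$. By (F1) and the triangle inequality, $w(T)W_2^2(\rho_T,p^*)\le2S+16\lambda S/\mu$. ∎

### B. Proofs of Theorems 1, 3 and 5

Assume $M\tau\le1/20$. In Lemmas 3–5 we condition on the schedule. By Requirement 2, this does not change the law of the initial point or of the noise.

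Grouping the terms of $g^{(k)}$ by evaluation point gives $g^{(k)}=\sum_{j=0}^{\min(k,D)}\phi_{k,j}(x^{(k-j)})$, where

$$\phi_{k,j}=\mathbf 1_{\{j=0\}}\frac Nn\sum_{i\in S_k}\nabla f_i-\frac Nn\sum_{i\in S_k:\,a_i^{(k)}=j}\nabla f_i+\sum_{i:\,a_i^{(k)}=j}\nabla f_i .$$

These fields satisfy

$$\sum_j\phi_{k,j}=\nabla f,\qquad\sum_j\mathrm{Lip}(\phi_{k,j})\le3M. \tag{7}$$

Realize $\sqrt\eta\,\xi^{(k)}$ as the increments of a Brownian motion $B$. For $t\in[k\eta,(k+1)\eta)$, set

$$X_t=x^{(k)}-(t-k\eta)g^{(k)}+\sqrt2(B_t-B_{k\eta}).$$

Then $X$ solves (2) with $u_t$ equal to

$$e_t=\sum_j\big(\phi_{k,j}(X_t)-\phi_{k,j}(X_{t_j})\big),\qquad t_j=(k-j)\eta\in[t-\tau,t]. \tag{8}$$

Its second moments are locally bounded. Let $\rho_t$ be its law, and write $H_t=H(\rho_t)$, $I_t=I(\rho_t)$ and $J_t=I_t+\|e_t\|^2$. We will repeatedly use the following consequence of Fubini's theorem, valid for $F\ge0$:

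$$\int_{2\tau}^Tw(t)\int_{t-\tau}^tF_v\,dv\,dt\le2\tau\int_\tau^TwF. \tag{9}$$

**Bound on the initial interval.** Let $Y$ be the stationary solution of (1) driven by $B$, with $\|X_0-Y_0\|=W_0$.

**Lemma 3.** *For $t\le2\tau$,*

$$\|X_t-Y_t\|\lesssim W_0+M\tau^{3/2}\sqrt d,\qquad\|e_t\|\lesssim M(W_0+\sqrt{\tau d}).$$

*Moreover, $H_\tau\lesssim W_0^2/\tau+M^2\tau^2d$.*

*Proof.* Let $\delta=\sup_{t\le2\tau}\|X_t-Y_t\|$. By (4), (7) and (8), $\|e_t\|\le6M(\delta+\sqrt{\tau d})$. Hence

$$\delta\le W_0+14M\tau\delta+12M\tau\sqrt{\tau d}.$$

Since $14M\tau\le0.7$, the first two bounds follow.

The process $X'_t=X_t+(1-t/\tau)(Y_0-X_0)$ starts with law $p^*$ and equals $X_\tau$ at time $\tau$. It solves (2) with

$$u_t=e_t+\nabla f(X'_t)-\nabla f(X_t)-(Y_0-X_0)/\tau .$$

Thus $\|u_t\|\lesssim W_0/\tau+M\sqrt{\tau d}$, and (F3) gives the bound on $H_\tau$. ∎

**Bound for $J_t$.**

**Lemma 4.** *For $T\ge2\tau$,*

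$$\int_\tau^TwJ\lesssim\mathcal E:=\frac{W_0^2}\tau+\frac{M^2\tau d}\mu\,w(T).$$

*Proof.* The integral is finite by Lemmas 1 and 3. Integrating (5) gives

$$\int_\tau^TwJ\le4w(\tau)H_\tau+3\int_\tau^Tw\|e_t\|^2dt. \tag{10}$$

For $t\ge2\tau$ and $s\in[t-\tau,t]$, equations (2) and (3) give

$$\|X_t-X_s\|^2\le4\tau d+4\tau\int_{t-\tau}^t(J_v+2Md)\,dv\le5\tau d+4\tau\int_{t-\tau}^tJ .$$

By (7) and (8), $\|e_t\|^2\le45M^2\tau d+36M^2\tau\int_{t-\tau}^tJ$. Insert this in (10), and use Lemma 3 on $[\tau,2\tau]$ and (9) on the rest. We obtain

$$\int_\tau^TwJ\le C\mathcal E+216M^2\tau^2\int_\tau^TwJ .$$

The last coefficient is at most $0.54$, which proves the claim. ∎

**Decomposition of the gradient error.** The error $e_t$ has size $\sqrt\tau$. The next lemma replaces it by a matrix of size $\tau$ and a drift of size $\tau^{3/2}$.

**Lemma 5.** *For $t\in[k\eta,(k+1)\eta)$, define*

$$\psi_t=\sum_j\int_0^{t-t_j}P_v\phi_{k,j}\,dv,$$

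*and let $A_t$ be the symmetric part of the Jacobian $\nabla\psi_t$. Then $\|A_t\|_{op}\le4M\tau$ almost everywhere. On $[2\tau,T]$, the laws $\rho_t$ solve the Fokker–Planck equation for (6), with a field $r$ that satisfies*

$$\int_{2\tau}^Tw\|r_t(X_t)\|^2dt\lesssim M^2\tau^2\mathcal E .$$

*Proof.* By (F2) and (7), $\mathrm{Lip}(\psi_t)\le3M\tau e^{M\tau}\le4M\tau$. Lipschitz fields lie in $L^2(p^*)$. Therefore $\psi_t$ is in the domain of $\mathcal L$, and

$$-\mathcal L\psi_t=\sum_j(\phi_{k,j}-P_{t-t_j}\phi_{k,j}).$$

Fix $t\ge2\tau$ and $s\in[t-\tau,t)$. Let $\nu_x$ be the law of $X_s$ given $X_t=x$. By reversibility, the measure $p^*\otimes P_{t-s}$ is symmetric. We expand the relative entropy of $\mathrm{Law}(X_s,X_t)$ with respect to it by the chain rule, once in each order. With (F3), this gives

$$H_t+\mathbb E\,\mathrm{KL}\big(\nu_{X_t}\,\|\,P_{t-s}(X_t,\cdot)\big)\le H_s+\tfrac14\int_s^t\|e_v\|^2dv .$$

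By (5), $H_s-H_t\le\int_s^t(I_v+\sqrt{I_v}\|e_v\|)\,dv$. The expected divergence is thus at most $2\int_s^tJ$, and (F2) yields

$$\mathbb E\,W_2^2\big(\nu_{X_t},P_{t-s}(X_t,\cdot)\big)\le10\tau\int_{t-\tau}^tJ .$$

Apply this with $s=t_j$ to each term of (8), and sum using (7). We get

$$\mathbb E[e_t\mid X_t]=-\mathcal L\psi_t(X_t)+r_t^0(X_t),\qquad\|r_t^0(X_t)\|^2\le90M^2\tau\int_{t-\tau}^tJ. \tag{11}$$

Now let $\varphi\in C_c^\infty(\mathbb R^d)$. The law $\rho_t$ is a Gaussian convolution, so its density is smooth and positive. Hence $(\rho_t/p^*)\nabla\varphi$ is $C^1$ with compact support. Pairing it with $\psi_t$ in the Dirichlet form gives

$$\int\langle-\mathcal L\psi_t,\nabla\varphi\rangle\,d\rho_t=\int A_t:\nabla^2\varphi\,d\rho_t+\int\big\langle\nabla\psi_t\,\nabla\log(\rho_t/p^*),\nabla\varphi\big\rangle\,d\rho_t .$$

By Itô's formula, $\frac d{dt}\mathbb E\varphi(X_t)=\mathbb E[\mathcal L\varphi(X_t)+\langle e_t,\nabla\varphi(X_t)\rangle]$. This is the equation for (6), with

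$$r_t=r_t^0+\nabla\psi_t\,\nabla\log(\rho_t/p^*).$$

By (11), $\|r_t(X_t)\|^2\lesssim M^2\tau\int_{t-\tau}^tJ+M^2\tau^2J_t$. Inequality (9) and Lemma 4 complete the proof. ∎

**Averaging over the schedule.** From now on, expectations include $\omega$. Let $T=k\eta$. If $T\le2\tau$, all three theorems follow from Lemma 3, since

$$M\tau^{3/2}\sqrt d\le\sqrt\kappa\,(M\tau)^{3/2}\sqrt{d/\mu}.$$

Suppose $T>2\tau$. Only finitely many schedules occur up to time $T$. Let $A^\omega,r^\omega$ be the fields from Lemma 5, and define

$$\bar A_t(x)=\mathbb E[A_t^\omega(x)\mid X_t=x],\qquad\bar r_t(x)=\mathbb E[r_t^\omega(x)\mid X_t=x].$$

By linearity, the unconditional law of $X_t$ solves the equation for (6) with these fields, and $\|\bar A_t\|_{op}\le4M\tau\le1/5$. Apply Lemma 2 on $[2\tau,T]$. Bound its initial term by Lemma 3, and its drift term by Jensen's inequality and Lemma 5. Since $\lambda\le2M$, we obtain

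$$W_2^2(p^{(k)},p^*)\lesssim\frac{\lambda+M^2\tau}{\mu}e^{-\mu T/2}W_0^2+\frac{M^4\tau^3d}{\mu^2}+\frac{\lambda}{\mu\,w(T)}\int_{2\tau}^Tw\,\mathbb E\|\bar A_t(X_t)\|_F^2\,dt. \tag{12}$$

**Arbitrary schedules.** We have $\|\bar A_t\|_F^2\le16M^2\tau^2d$, so the last term of (12) is $O(\lambda M^2\tau^2d/\mu^2)$. Taking $\lambda=\mu$ proves Theorem 1. Using $\lambda\le2M$ proves the first part of Theorem 5.

**Balanced schedules.** Requirement 3 gives $\mathbb E\phi_{l,j}=\mathbf 1_{\{j=0\}}\nabla f$ for every iteration $l$. For $t\in[l\eta,(l+1)\eta)$, it follows that $\mathbb E\psi_t^\omega=\int_0^{t-l\eta}P_v\nabla f\,dv$. Hence $\|\mathbb EA_t^\omega(x)\|_{op}\le2M\eta$ for almost every $x$.

It remains to compare this mean with $\bar A_t$. Let $\omega'$ be the part of the schedule in the current epoch, which starts at a time $s\ge t-\tau$. The field $A_t^\omega$ depends only on $\omega'$, and $X_s$ is independent of $\omega'$. By (F3), the mutual information of $\omega'$ and $X_t$ satisfies

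$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\omega'\mid X_t)\,\|\,\mathrm{Law}(\omega')\big)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_t\mid\omega')\,\|\,\mathrm{Law}(X_s)P_{t-s}\big)\le\tfrac14\int_{t-\tau}^t\|e_v\|^2dv .$$

Also, $\|\bar A_t(x)-\mathbb EA_t^\omega(x)\|_F$ is at most $8M\tau\sqrt d$ times the total variation distance between $\mathrm{Law}(\omega'\mid X_t=x)$ and $\mathrm{Law}(\omega')$. Pinsker's inequality therefore gives

$$\mathbb E\|\bar A_t(X_t)\|_F^2\lesssim M^2\eta^2d+M^2\tau^2d\int_{t-\tau}^t\|e_v\|^2dv .$$

By (9) and Lemma 4, the last term of (12) is at most a constant times

$$\frac\lambda\mu\Big(\frac{M^2\eta^2d}\mu+M^2\tau^2d\,e^{-\mu T/2}W_0^2+\frac{M^4\tau^4d^2}\mu\Big).$$

Taking $\lambda=\mu$ proves Theorem 3, and $\lambda\le2M$ proves the second part of Theorem 5. Each mixture time follows by choosing $\eta$ so that every bias term is at most $c\epsilon$, and then $k$ so that the initial term is too. ∎

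### C. Proof of Theorem 2

It suffices to treat $d=1$. Summing a one-dimensional example over the coordinates preserves the assumptions, makes the coordinates independent, and multiplies $W_2$ by $\sqrt d$.

Put $h=D\eta\in[\tau/2,\tau]$. For $i$ in batch $j\in\{0,\dots,D-1\}$, take

$$f_i'(x)=\frac{\mu x+\Psi_j(x)}N,\qquad\sum_j\Psi_j=0,\qquad|\Psi_j'|\le a\le M/2 .$$

With $f_i(0)=0$, this family belongs to $\mathcal G$. Write $x_k=x^{(k)}$ and $j=k\bmod D$, and let $\tilde x_k=x_{k-j}$ be the first iterate of the epoch. Then

$$g^{(k)}=\mu x_k+\Psi_j(x_k)-\Psi_j(\tilde x_k). \tag{13}$$

We use that $W_2$ dominates both the difference of means and the difference of standard deviations.

**Quadratic components.** We first show that, for every $\eta>0$,

$$b(\eta)\gtrsim\mu^{-1/2}\min\{1,Mh\}. \tag{14}$$

If $\mu\eta>1/288$, take $\Psi_j=0$. The variance then diverges or tends to $1/(\mu(1-\mu\eta/2))$, and (14) follows.

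Otherwise put $a=\min\{M/2,1/(24\eta)\}$, so that $a\ge12\mu$. Take $\Psi_j(x)=as_jx$ with $s_j=1-2j/(D-1)$. Then $\sum_js_j=0$ and $\sum_jjs_j=-D(D+1)/6$. Define

$$p_j=\prod_{l=j+1}^{D-1}\big(1-\eta(\mu+as_l)\big)>0,\qquad P=\sum_{j=0}^{D-1}p_j .$$

Solving (13) over one epoch gives

$$x_{(m+1)D}=(1-\mu\eta P)\,x_{mD}+\sqrt{2\eta}\sum_jp_j\,\xi^{(mD+j)} .$$

If $\mu\eta P\ge2$, the variance diverges. Otherwise it converges along epochs to

$$v=\frac{2\sum_jp_j^2}{\mu P(2-\mu\eta P)}\ge\frac P{\mu D},$$

where we used the Cauchy–Schwarz inequality. We have $\eta\mu\le\eta a/12$ and $\eta^2(\mu+as_l)^2\le\eta a/12$. Concavity of the logarithm and the bound $\log(1-y)\ge-y-y^2$ for $|y|\le1/2$ give

$$\log\frac PD\ge\frac1D\sum_ll\,\log\big(1-\eta(\mu+as_l)\big)\ge\eta a\Big(\frac{D+1}6-\frac{D-1}{12}\Big)\ge\frac{ah}{12}.$$

Thus $\mu v\ge1+ah/12$. Since $ah\gtrsim\min\{1,Mh\}$, this proves (14).

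**A travelling wave.** Now let $M\tau\le1$ and $a=c_1M$, where the universal constant $c_1\le1/2$ is chosen below. Put

$$\gamma=ah\le c_1,\qquad\beta=2\pi/D,\qquad q=e^{-1/D},\qquad\Psi_j(x)=a\sqrt h\,\cos(x/\sqrt h+\beta j).$$

Let $b$ be the limit superior of $W_2(p^{(k)},p^*)$ for this example. We may assume that $b$ is finite. In the variables $y_k=x_k/\sqrt h$ and $\tilde y_k=\tilde x_k/\sqrt h$, the recursion is

$$y_{k+1}=y_k-\mu\eta y_k-\delta_k+\sqrt{2/D}\,\xi^{(k)},\qquad\delta_k=\frac\gamma D\big(\cos(y_k+\beta k)-\cos(\tilde y_k+\beta k)\big).$$

Put $\zeta=\mu\sqrt h\,(b+2\mu^{-1/2})$. For large $k$ we have $\mathbb E|x_k|\le b+2\mu^{-1/2}$, and hence $\mathbb E|\mu\eta y_k|\le\zeta/D$. Also $|\delta_k|\le2\gamma/D$. The estimates below hold for all large $k$, with constants that do not depend on $c_1$.

First,

$$\mathbb Ee^{2\mathrm iy_{k+1}}=q^4\,\mathbb Ee^{2\mathrm iy_k}+O((\gamma+\zeta)/D).$$

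Since $1-q^4\gtrsim1/D$, this gives $\mathbb Ee^{2\mathrm iy_k}=O(\gamma+\zeta)$. Next, $y_k-\tilde y_k$ is the sum of an $\mathcal N(0,2j/D)$ variable independent of $\tilde y_k$ and a remainder of $L^1$ norm $O(\gamma+\zeta)$. Therefore

$$\mathbb Ee^{\mathrm i(y_k-\tilde y_k)}=q^j+O(\gamma+\zeta),\qquad\mathbb Ee^{\mathrm i(y_k+\tilde y_k)}=O(\gamma+\zeta).$$

Writing the cosines as exponentials, we deduce

$$\mathbb E\big[\delta_ke^{\mathrm i(y_k+\beta k)}\big]=\frac\gamma{2D}\big(1-q^j+O(\gamma+\zeta)\big).$$

Let $u_k=\mathbb Ee^{\mathrm i(y_k+\beta k)}$ and $z=qe^{\mathrm i\beta}$. Using $e^{-\mathrm i\delta_k}=1-\mathrm i\delta_k+O(\gamma^2/D^2)$, we get

$$u_{k+1}=z\Big(u_k-\frac{\mathrm i\gamma}{2D}(1-q^j)\Big)+O\Big(\frac{\gamma^2+\zeta}D\Big). \tag{15}$$

Average $u_k$ and $\mathbb Ex_k$ over the first $m$ epochs. Along a subsequence, these averages converge to limits $\bar u$ and $\bar x$, with $|\bar x|\le b$. Put $\Theta=D^{-1}\sum_j(1-q^j)\ge1/6$. We have $1/(2D)\le|1-z|\le8/D$ and $\sin\beta\ge2/D$. Averaging (15) and dividing by $1-z$ gives

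$$\mathrm{Re}\,\bar u=\frac{\gamma\Theta}{2D}\cdot\frac{q\sin\beta}{|1-z|^2}+O(\gamma^2+\zeta)\ge c\gamma-C(\gamma^2+\zeta).$$

The means $\mathbb Ex_k$ are bounded, so the averages of $\mathbb Eg^{(k)}$ tend to zero. The snapshot terms in (13) cancel over each epoch. Hence $\mu\bar x+a\sqrt h\,\mathrm{Re}\,\bar u=0$, and

$$\mu b\ge a\sqrt h\,(c\gamma-C\gamma^2)-C\gamma\mu\,(b+2\mu^{-1/2}).$$

Fix $c_1\le c/(2C)$. Rearranging and using (14) gives

$$M^2h^{3/2}/\mu\lesssim b+Mh/\sqrt\mu\lesssim b(\eta).$$

Together with (14), this is the stated bound on $b(\eta)$.

**Mixture time.** If $K$ is an $\epsilon$-mixture time on all of $\mathcal G$, then $b(\eta)\le\sqrt{d/\mu}/R$. For large $R$ this forces $M\tau\le1$, and then

$$M\tau\lesssim\min\{R^{-1},\kappa^{-1/3}R^{-2/3}\}.$$

In the example $\Psi_j=0$ we have $|\mathbb Ex^{(K)}|=(1-\mu\eta)^K\sqrt{d/\mu}$, which must be at most $\epsilon$. Therefore

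$$K\ge\frac{\log R}{2\mu\eta}=\frac{(D+1)\kappa\log R}{2M\tau}\gtrsim D\big(\kappa R+\kappa^{4/3}R^{2/3}\big)\log R. \qquad∎$$

### D. A deeper analysis for random access: proof of Theorem 4

The following lemma is a form of the Gaussian convolution inequality of Paulin and Whalley (2026a). We include a short proof.

**Lemma 6.** *If $V$ is centered and independent of the standard Gaussian $\xi$, then*

$$W_2^2(\mathrm{Law}(\xi+V),\mathrm{Law}(\xi))\lesssim\min\{\mathbb E|V|^2,\mathbb E|V|^4\}.$$

*Proof.* The first bound follows by using the same $\xi$ on both sides. For the second, let $V_1$ be $V\mathbf 1_{\{|V|\le1\}}$ minus its mean. Then $\|V-V_1\|^2\le\mathbb E|V|^4$ and $|V_1|\le2$. With an independent copy $V_1'$, the $\chi^2$ divergence of $\xi+V_1$ from $\xi$ is

$$\mathbb Ee^{\langle V_1,V_1'\rangle}-1\lesssim\mathbb E\langle V_1,V_1'\rangle^2\le\mathbb E|V|^4 .$$

This bounds the KL divergence, and (F1) for the Gaussian finishes the proof. ∎

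**The coupling.** We construct AGLD together with a stationary solution $Y$ of (1), starting from an optimal coupling. Write $x_k=x^{(k)}$, $y_k=Y_{k\eta}$, $z_k=x_k-y_k$ and $k_i=k-a_i^{(k)}$. Let $\mathcal F_k$ be the joint history before $S_k$ is drawn. Split

$$\nabla f_i(x_k)-\alpha_i^{(k)}=\delta_i'+\delta_i'',\qquad\delta_i'=\nabla f_i(x_{k_i}+y_k-y_{k_i})-\nabla f_i(x_{k_i}).$$

Then $|\delta_i'|\le\frac MN|y_k-y_{k_i}|$ and $|\delta_i''|\le\frac MN|z_k-z_{k_i}|$. Accordingly, $g^{(k)}=\nabla f(x_k)+\zeta_k'+\zeta_k''$, where $\zeta_k'=\frac Nn\sum_{i\in S_k}\delta_i'-\sum_i\delta_i'$ and $\zeta_k''$ is defined in the same way. Given $\mathcal F_k$, each is an average of $n$ independent centered vectors. With maxima over $j\le\min(k,D)$,

$$\mathbb E[|\zeta_k'|^4\mid\mathcal F_k]\lesssim\frac{M^4}{n^2}\max_j|y_k-y_{k-j}|^4,\qquad\mathbb E[|\zeta_k''|^2\mid\mathcal F_k]\le\frac{M^2}n\max_j|z_k-z_{k-j}|^2. \tag{16}$$

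Given $\mathcal F_k$, draw $(S_k,\xi^{(k)})$ as in the algorithm. Couple a Gaussian increment $\sqrt2(B_{(k+1)\eta}-B_{k\eta})$ optimally with $\sqrt{2\eta}\,\xi^{(k)}-\eta\zeta_k'$. This can be done measurably (Villani 2009, Corollary 5.22). Fill in the interval with an independent Brownian bridge, and drive $Y$ by $B$.

The new piece of $B$ is independent of $\mathcal F_k$, so both processes have the correct laws. The mismatch

$$m_k'=\sqrt{2\eta}\,\xi^{(k)}-\eta\zeta_k'-\sqrt2(B_{(k+1)\eta}-B_{k\eta})$$

is conditionally centered. By Lemma 6, (16) and (4),

$$\|m_k'\|^2\lesssim\eta\min\{\theta^2d^2,\theta d\}.$$

**The discretization error.** We treat $V_k=\int_0^\eta(\nabla f(y_k)-\nabla f(Y_{k\eta+s}))\,ds$ as Pedrotti and Whalley (2026) do. Define $\chi=G(\mathcal L)\nabla f$ by spectral calculus, where $G(0)=0$ and

$$G(x)=\frac{\int_0^\eta(1-e^{sx})\,ds}{1-e^{\eta x}}\in[0,\eta]\qquad(x<0).$$

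Then $\chi-P_\eta\chi=\int_0^\eta(\nabla f-P_s\nabla f)\,ds$. Hence $m_k^0=V_k-\chi(y_k)+\chi(y_{k+1})$ is conditionally centered. By (3), $\|\chi(y_k)\|^2\le2M\eta^2d$. Moreover,

$$\|\chi(y_{k+1})-\chi(y_k)\|^2=2\langle\chi,\chi-P_\eta\chi\rangle_{L^2(p^*)}\le\eta^2\|\nabla f(y_{k+1})-\nabla f(y_k)\|^2 .$$

With (4), this gives $\|m_k^0\|^2\lesssim M^2\eta^3d$.

**The recursion.** Put $\Delta_k=z_k-\chi(y_k)$, $U_k=\nabla f(x_k)-\nabla f(y_k)$ and $m_k=m_k'-m_k^0-\eta\zeta_k''$. Then

$$\Delta_{k+1}=\Delta_k-\eta U_k+m_k,\qquad\mathbb E[m_k\mid\mathcal F_k]=0. \tag{17}$$

Let $q_k=\eta\,\mathbb E\langle z_k,U_k\rangle$. Co-coercivity of $\nabla f$ gives $\eta\|U_k\|^2\le Mq_k$. Strong convexity gives $q_k\ge\mu\eta(\frac12\|\Delta_k\|^2-\|\chi(y_k)\|^2)$. Also $2\eta\,\mathbb E\langle\chi(y_k),U_k\rangle\le q_k+M\eta\|\chi(y_k)\|^2$. Squaring (17) and using $M\eta\le1/2$, we obtain

$$\|\Delta_{k+1}\|^2\le(1-\mu\eta/8)\|\Delta_k\|^2-\tfrac14q_k+CM^2\eta^3d+\|m_k\|^2. \tag{18}$$

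To bound $m_k$, sum (17) over a window. The Cauchy–Schwarz and Doob inequalities give

$$\mathbb E\max_j|z_k-z_{k-j}|^2\lesssim M\eta\tau d+\sum_{l=(k-D)_+}^{k-1}\big(M\tau q_l+\|m_l\|^2\big).$$

Here the first term bounds the sum of $\|\chi(y_l)\|^2$ over the window. Put $\Sigma=M^2\eta^2d+\min\{\theta^2d^2,\theta d\}$, and note that $M\eta\theta d\le\Sigma$. By (16),

$$\|m_k\|^2\lesssim\eta\Sigma+\frac{M^2\eta^2}n\sum_{l=(k-D)_+}^{k-1}\big(M\tau q_l+\|m_l\|^2\big).$$

Let $w_k=e^{\mu\eta k/8}$. Multiply by $w_{k+1}$ and sum over $k<K$. Since $\mu\tau\le1$, the weights vary by a bounded factor within each window. Therefore

$$\sum_kw_{k+1}\|m_k\|^2\le\frac{Cw_K\Sigma}\mu+C\theta\sum_kw_{k+1}\big(M\tau q_k+\|m_k\|^2\big).$$

When $\theta(1+M\tau)$ is below a small enough universal constant, this implies

$$\sum_kw_{k+1}\|m_k\|^2\le\frac{2Cw_K\Sigma}\mu+\frac14\sum_kw_{k+1}q_k .$$

Now multiply (18) by $w_{k+1}$ and sum. The $q_k$ terms cancel, which leaves

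$$\|\Delta_K\|^2\le e^{-\mu\eta K/8}\|\Delta_0\|^2+O(\Sigma/\mu).$$

Finally, $\|\chi(y_k)\|^2\le2\Sigma/\mu$ and $W_2(p^{(K)},p^*)\le\|z_K\|$, so the error bound follows.

For $n=1$ and $D=N$, take

$$\frac1{\mu\eta}=C\big(N+N^{2/3}\kappa+\kappa R+N^{1/2}\kappa d^{1/4}R^{1/2}\big)$$

with $C$ large. All stepsize conditions then hold, and the bias is at most $\epsilon/2$. Both algorithms use $O(N)$ component gradients per epoch, which gives the stated cost. ∎
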